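# How Many Worlds Does a Causal Explanation Need? Tight Exponents for Halpern–Pearl Causes in Binary Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Plečko and Bareinboim show that observational and interventional distributions cannot support good explanations, and propose counterfactual Shapley values, which use the joint law of two worlds. These values can still credit variables that are not actual causes. We determine how much counterfactual information is needed to remove this defect, for recursive models with $n$ binary explanatory variables and a binary outcome, under the updated or the modified Halpern–Pearl definition. Telling a variable that is a cause with probability one from a variable that is a cause with probability zero takes joint laws of $2^{n/3}$ worlds in the worst case, up to factors polynomial in $n$. The lower bound holds with independent features and a known, unconfounded diagram. The upper bound is information-theoretic and holds for every diagram, with arbitrary mediation and confounding. To the same accuracy, we find the number of worlds needed to credit every cause of probability at least $p$, for all $p\in(0,1]$.

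## 1 Introduction

An explanation should credit the causes of an event and nothing else. Lee, Plečko and Bareinboim [1] formalize this demand for *explanatory variable attributions* (EVAs). Their Explanatory Impossibility Theorem shows that distributions describing one world at a time cannot meet it. Their remedy, the counterfactual Shapley value ($L_3$ SV), compares two worlds. Its guarantees concern *functional dependence*, a proxy for actual causation, and [1] notes that the proxy has false positives.

**Example 1.1 (Prisoner [2]).** Let $Y=(A\wedge B)\vee C$, where $A$ loads a gun, $B$ fires it, and $C$ fires another. We observe $(A,B,C)=(1,0,1)$. The first gun was never fired, so $A$ is not a cause. With independent fair inputs, its $L_3$ SV is nevertheless $1/24$. □

One might hope to repair this with a better value function, or with a few more worlds. The next example shows the obstacle.

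**Example 1.2 (Hidden parity).** There are eleven fair input bits: $X$, a four-bit address, and a six-bit detail. Number four of the addresses of Hamming weight two as $i=1,\dots,4$. Each unit draws $H\sim\mathrm{Bin}(8,1/2)$ and marks $(H-2i+1)^2$ random nonzero details at address $i$.

- If $X=0$, then $Y=1$ exactly at marked address–detail pairs.
- If $X=1$, then $Y=1$ exactly at a numbered address with the all-ones detail.

We observe that all variables are zero. If $H$ is odd, $X$ is an actual cause of $Y=0$. If $H$ is even, it is not. Yet the odd and even populations have the same joint law on any three worlds (Sec. A.3), and hence the same $L_3$ SVs for every query. □

Earlier work separates the layers of the causal hierarchy [5, 6], whereas our question lies inside the counterfactual layer. Other work takes the model as given: Shapley values can credit logically irrelevant features [7], actual causation is hard to decide [8], and probabilistic attributions can be related to it [9]. To our knowledge, the strongest published information barrier for the desiderata of [1] is its own one-world theorem.

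We make three contributions, all for binary models.

1. **Hierarchy (Sec. 2):** When explanatory variables do not affect one another, crediting all causes with a contingency of size at most $j$, and no non-cause, takes exactly $2^j+1$ worlds. The impossibility example of [1] is the case $j=0$.
2. **Lower bound (Sec. 3):** Two models can agree on any $\Omega((2^n/n)^{1/3})$ worlds although a variable is surely a cause in one and surely not in the other. We extend this to every probability of causation.
3. **Upper bound (Sec. 4):** These lower bounds are tight over all diagrams, up to factors polynomial in $n$. This is the main technical result.

Agreement of low-order marginals is known to be dual to polynomial approximation [10]. Our lower bounds embed classical distributions of this kind [11–13] in causal models. When explanatory variables do not affect one another, being a cause is a DNF formula, and the exponent $1/3$ in the upper bound follows from Klivans and Servedio [14].

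Mediation changes the problem. Being a cause becomes an OR of ANDs of shallow decision trees, and for such functions the exponent can be $1/2$ [15]. We keep the exponent $1/3$ through a new reweighting argument. Full proofs appear in App. A.

**Preliminaries.** We use recursive structural causal models (SCMs) [19] over binary variables $\mathbf V=\mathbf X\cup\{Y\}$, where $|\mathbf X|=n$ and $Y$ has no children. Exogenous variables may be arbitrarily dependent. We write $\mathbf V_{\mathbf z}(\mathbf u)$ for the values in unit $\mathbf u$ under intervention $\mathbf z$.

A model is *flat* if there is no directed edge within $\mathbf X$. A *star model* has independent fair inputs, all arguments of the equation for $Y$, and no confounding. A why-query $w$ supplies evidence $\mathbf e$ of positive probability that includes the value of $Y$. Throughout, $N=2^n$ and logarithms have base 2.

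## 2 Framework

### 2.1 Desiderata

Every theorem below holds under either of the following definitions.

**Definition 2.1 (Actual cause).** Fix a unit and a variable $X\in\mathbf X$.

- *Modified definition* [4]. A set $\mathbf S\subseteq\mathbf X$ is *effective* if $Y$ changes under some intervention that gives $\mathbf S$ arbitrary values and holds some other variables at their actual values. We call $X$ a cause if it belongs to a minimal effective set.
- *Updated definition* [3]. We call $X$ a cause if there are $\mathbf W\subseteq\mathbf X\setminus\{X\}$ and values $\mathbf w$ with two properties. (a) Flipping $X$ and setting $\mathbf W=\mathbf w$ changes $Y$. (b) $Y$ is unchanged whenever we hold $X$ at its actual value, set any subset of $\mathbf W$ according to $\mathbf w$, and hold any subset of the variables outside $\mathbf W$ at their actual values.

Let $\alpha_X(\mathcal M,w)=P(X\text{ is a cause}\mid\mathbf e)$. □

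In a flat model, call a set of inputs a *switch* if flipping exactly that set changes $Y$. Call $T\subseteq\mathbf X\setminus\{X\}$ a *witness* if $T\cup\{X\}$ is a switch and no subset of $T$ is one. Holding inputs at their actual values has no effect in a flat model. Both definitions therefore say that $X$ has a witness, or equivalently that $X$ lies in a minimal switch.

The least size of a witness is the *order* of the cause. It is the quantity behind degree of responsibility [20], and order zero means but-for causation.

**Definition 2.2 ($k$-world EVA).** For $k\ge1$, the *$k$-world data* of an SCM are the joint laws $P(\mathbf V_{\mathbf z_1},\dots,\mathbf V_{\mathbf z_k})$ for all choices of $k$ interventions, possibly empty. A *$k$-world EVA* $\phi$ is any real function of these data, the diagram, the query and the variable. □

Thus $k=1$ gives all observational and interventional distributions. The definition also covers replaying each unit $k$ times under adaptively chosen interventions, since the probability of each transcript is a $k$-world probability.

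**Definition 2.3 (Desiderata for actual causation).** Let $p\in(0,1]$. An EVA is

- **admissible** if $\alpha_X=0$ implies $\phi_X=0$;
- **$p$-powerful** if $\alpha_X\ge p$ implies $\phi_X\ne0$.

Let $K(n,p)$ be the least $k$ for which some $k$-world EVA has both properties on all models with $n$ explanatory variables. □

These are the informal desiderata $D_1$ and $D_2$ of [1], with "cause" read as in Def. 2.1. The formal versions in [1] use functional dependence for $D_1$ and but-for causation for $D_2$. The weakest power requirement is $p=1$, which asks only that certain causes be credited.

### 2.2 Prior Methods

The $L_3$ SV is a two-world EVA, since its value function is $\sum_{\mathbf z}P(\mathbf z)\,\mathbb E[Y-Y_{\mathbf z}\mid\mathbf e]$. The extended $L_3$ SV of [1, Def. A.16] adds the variance of a difference of two counterfactuals given $\mathbf e$, so it uses three worlds. Our first result shows what such budgets can achieve.

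**Theorem 2.4 (Explanatory hierarchy).** *Let $0\le j<n$ and restrict attention to flat models. There is an admissible $k$-world EVA that is nonzero whenever $X$ is a cause of order at most $j$ with positive probability given $\mathbf e$ if and only if $k\ge2^j+1$.* □

*Proof sketch.* A witness of size $j$ is a pattern on $2^j+1$ potential outcomes. Fixing their parity can allow or forbid this pattern while leaving any $2^j$ of them uniform. See Sec. A.2. □

## 3 Lower Bound

The cause in the proof of Thm. 2.4 can be very rare. We now show that even certain causes need exponentially many worlds. Define

$$
\kappa(n,p)=\begin{cases}\min\Big\{N,\ \sqrt{N\log(1/p)}\Big\}, & 0<p\le 1/2,\\[4pt]
\max\Big\{N^{1/3},\ \sqrt{N/\log\tfrac1{1-p}}\Big\}, & 1/2\le p<1,\\[4pt]
N^{1/3}, & p=1.\end{cases}
$$

**Theorem 3.1 (Many-world impossibility).** *There is an absolute constant $c>0$ such that $K(n,p)\ge c\,\kappa(n,p)/\sqrt n$ for all $n\ge2$ and $p\in(0,1]$. The bound holds even if the desiderata are required only on star models with all variables observed.* □

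*Proof sketch.* We place disjoint blocks of input settings below pairwise incomparable candidate witnesses. Then $X$ is a cause exactly when some block contains no switch. The number of switches in each block is drawn from one of two laws with matching low moments. See Sec. A.3. □

The ambiguity can affect nearly all variables at once.

**Corollary 3.2.** *For each $k\ge1$, let $m$ be the least positive integer with $2^{m+1}\ge32(m+1)(k+1)^3$, so that $m=3\log k+O(\log\log k)$ as $k\to\infty$. For every $n>m$ there are two star models with equal $k$-world data, a query, and $n-m$ variables that all have $\alpha=1$ in one model and $\alpha=0$ in the other.* □

Reporting bounds, as Algorithm 1 of [1] does for $L_3$ SVs, does not avoid this barrier. On these data, every valid interval for the probability of actual causation contains $[0,1]$.

## 4 Matching Upper Bound

With mediators, the mechanisms decide which input settings a contingency can reach. Different units can therefore hide violations in different places. The next theorem shows that this freedom does not raise any exponent.

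**Theorem 4.1 (Tightness for all diagrams).** *There is an absolute constant $C$ such that $K(n,p)\le n^C\kappa(n,p)$ for all $n\ge2$ and $p\in(0,1]$.* □

*Proof sketch.* Suppose two models agree on many worlds, but $X$ is never a cause in the first and almost always a cause in the second. Each contingency defines a tree of reachable settings. A violation in a tree of $t$ nodes can be detected with about $\sqrt t$ worlds, so the relevant tree must be large.

We then reweight both models by the same low-degree polynomial. If the tree occupies new positions, we favor units in which those positions are realized. If it reuses old positions, we condition on a violation there. A potential argument bounds the number of steps of the second kind in terms of the first.

Each unit realizes only about $N$ positions, so the process cannot last much longer than $N/t$ steps. Balancing $N/t$ against $\sqrt t$ gives $N^{1/3}$. Stopping earlier handles $p$ close to one, and a direct approximation handles smaller $p$. See Sec. A.4. □

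Together, Thms. 3.1 and 4.1 give the following picture.

| Causes that must be credited | Worlds needed, up to factors $n^{O(1)}$ |
|---|---|
| probability at least $2^{-\lambda}$, for $1\le\lambda\le2^n$ | $2^{n/2}\sqrt\lambda$ |
| probability at least $1-2^{-\lambda}$, for $1\le\lambda\le2^{n/3}$ | $2^{n/2}/\sqrt\lambda$ |
| probability one | $2^{n/3}$ |

## 5 Conclusions

The use of a proxy in [1] cannot be removed by changing the value function or the aggregation rule. Under the updated and modified definitions, any method that credits certain causes and no non-causes needs about $2^{n/3}$ worlds on some binary model, and that many suffice on all of them.

**Limitations.** The results are worst-case statements about binary variables. The upper bound assumes exact population laws. It gives no sample or running-time guarantee, and it does not address effect scaling or normality. The lower bounds depend on the definition of causation. For example, the original 2001 Halpern–Pearl definition needs only three worlds on flat models, but it counts $A$ as a cause in Ex. 1.1.

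## A Proofs

### A.1 Two Reductions

**Lemma A.1.** *$K(n,p)>k$ if and only if two models with the same diagram and $k$-world data have $\alpha_X=0$ and $\alpha_X\ge p$, respectively, for some query and variable.*

*Proof.* A $k$-world EVA takes one value on such a pair, so it violates a desideratum. Suppose no pair exists. Set $\phi_X=0$ if some model with the given diagram and data has $\alpha_X=0$, and $\phi_X=1$ otherwise. This EVA is admissible and $p$-powerful. □

A random table $F:2^{\mathbf X}\to\{0,1\}$, independent of the inputs, defines a star model by $Y=F(\{X_i:X_i=1\})$. In all lower bounds the evidence is $\mathbf X=\mathbf 0,\ Y=0$. The switches are then the sets $S$ with $F(S)=1$.

**Lemma A.2.** *If two table laws agree on every $k$ entries, their star models have equal $k$-world data.*

*Proof.* Condition on the natural values of the inputs. The $k$ worlds are then a fixed function of at most $k$ fixed entries of $F$. □

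### A.2 Proof of Theorem 2.4

*Sufficiency.* Put $\phi_X=\sum_{|T|\le j}P(T\text{ is a witness}\mid\mathbf e)$. Split each summand according to the factual value of $\mathbf V$. Each resulting event involves the factual world, the flips of the $2^{|T|}-1$ nonempty subsets of $T$, and the flip of $T\cup\{X\}$. So $\phi$ is a $(2^j+1)$-world EVA. It is nonzero exactly when a witness of size at most $j$ has positive probability.

*Necessity.* Fix $T\not\ni X$ of size $j$. Consider the $2^j+1$ entries $F(T\cup\{X\})$ and $F(S)$, $S\subseteq T$. In $\mathcal M_b$, draw them uniformly subject to having parity $b$, and set all other entries to zero. The two laws agree on any $2^j$ entries, and the evidence has positive probability in both.

Given the evidence, $X$ is a cause exactly when $F(T\cup\{X\})=1$ and all other entries vanish. This pattern has odd parity. It is impossible in $\mathcal M_0$ and has positive probability in $\mathcal M_1$. Apply Lem. A.2. □

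### A.3 Proofs of Theorem 3.1 and Corollary 3.2

**Blocks.** Partition $\mathbf X\setminus\{X\}$ into $\mathbf A$ and $\mathbf B$. Choose distinct sets $C_1,\dots,C_r\subseteq\mathbf A$ of equal size. Block $i$ is

$$\{C_i\cup S:\varnothing\ne S\subseteq\mathbf B\},$$

which has size $\ell=2^{|\mathbf B|}-1$. We will *mark* some block elements at random. Let $F=1$ on the marked elements and on the $r$ sets $C_i\cup\mathbf B\cup\{X\}$. Let $F=0$ elsewhere.

Since $F(\varnothing)=0$, the evidence is independent of the marks. The only possible witnesses are the sets $C_i\cup\mathbf B$. The switches inside $C_i\cup\mathbf B$ are exactly the marks of block $i$, because the $C_i$ are incomparable. Hence

$$X\text{ is a cause}\iff\text{some block has no mark}.\tag{1}$$

If $8rn\le N$, we can obtain $r$ blocks with $\ell\ge N/(8rn)$. To see this, let $a=|\mathbf A|$ be least with $2^a\ge rn$. Then $2^a<2rn\le N/4$, the middle layer of $2^{\mathbf A}$ has at least $2^a/(a+1)\ge r$ sets, and $\ell\ge2^{n-2-a}\ge N/(8rn)$.

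Suppose we mark a uniformly random $z$-subset of a block. Then $d$ given elements are all marked with probability $\binom zd/\binom\ell d$, a polynomial of degree $d$ in $z$. By inclusion–exclusion, such probabilities for $d\le k$ determine the law of any $k$ entries.

**Case $p=1$** (after [11]). Suppose $\ell\ge(2r-1)^2$. In $\mathcal M_b$, draw $H\sim\mathrm{Bin}(2r,1/2)$ conditioned on having parity $b$. Independently in each block $i$, mark $(H-2i+1)^2$ random elements. By (1), $\alpha_X(\mathcal M_b,w)=b$.

Given $H$, the probability that $d\le r-1$ given elements are marked is a polynomial $P(H)$ of degree at most $2d<2r$. For such polynomials,

$$\sum_{H=0}^{2r}(-1)^H\binom{2r}{H}P(H)=0.$$

So the two laws agree on any $r-1$ entries. Ex. 1.2 is the instance $r=4$, $\ell=63$.

In general, take $r=\lfloor(N/(32n))^{1/3}\rfloor$. When $r\ge1$, we have $\ell\ge N/(8rn)\ge4r^2$. Thus, for every $p$,

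$$K(n,p)\ge\max\{1,r\}\ge\tfrac12\big(N/(32n)\big)^{1/3}.\tag{2}$$

**A pair of laws on one block** (after [12]). Given $\ell\ge1$, let $h=\lfloor\sqrt\ell/2\rfloor$. Define

$$Z=\{0,1\}\cup\{4i^2:1\le i\le h\},\qquad \omega(z)=\prod_{z'\in Z\setminus\{z\}}(z'-z)^{-1}.$$

Up to sign, these are divided-difference weights on $h+2$ points, so they annihilate polynomials of degree at most $h$. We have $\omega(0)>0>\omega(1)$. Using $\prod_{1\le i'\le h,\,i'\ne i}|i^2-i'^2|=(h-i)!\,(h+i)!/(2i^2)$ gives

$$\frac{|\omega(4i^2)|}{\omega(0)}=\frac{2\,(h!)^2}{(4i^2-1)(h-i)!\,(h+i)!}\le\frac{2}{4i^2-1}.$$

The right side sums to 1 over $i\ge1$. Normalize the positive and negative parts of $\omega$, and use them as laws for the number of marks. This gives laws $\pi_1,\pi_0$ on markings that agree on any $h$ elements. Under $\pi_0$ there is always a mark. Under $\pi_1$ there is none with probability at least $1/2$.

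**Case $1/2\le p<1$** (compare [13]). Let $\lambda=\log\frac1{1-p}$ and $r=\lceil\lambda\rceil\le2\lambda$. Suppose $8rn\le N$. In $\mathcal M_b$, mark $r$ blocks independently according to $\pi_b$. The laws agree on any $h$ entries. By (1), $\alpha_X=0$ in $\mathcal M_0$ and $\alpha_X\ge1-2^{-r}\ge p$ in $\mathcal M_1$. Hence

$$K(n,p)\ge\sqrt\ell/2\ge\sqrt{N/(32rn)}\ge\sqrt{N/(64\lambda n)}.$$

If $8rn>N$, the final bound is below 1 and holds trivially. Combine it with (2).

**Case $p\le1/2$** (a parity composition, as in [21]). Let $\lambda=\log(1/p)$. Take $\mathbf A=\varnothing$, which gives one block of size $N/2-1$. Put $r=\min\{\lfloor(\lambda+1)/2\rfloor,\,N/2-1\}$. Choose $r$ disjoint parts of the block, each of size $\ell'=\lfloor(N/2-1)/r\rfloor\ge N/(8r)$, and leave the rest unmarked. Let $h,\pi_0,\pi_1$ now refer to size $\ell'$.

Choose a uniformly random set of parts, of even size in $\mathcal M_1$ and of odd size in $\mathcal M_0$. Independently mark the chosen parts by $\pi_0$ and the others by $\pi_1$. Then $\alpha_X=0$ in $\mathcal M_0$, and $\alpha_X\ge2^{-(r-1)}2^{-r}\ge p$ in $\mathcal M_1$.

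The difference of the two laws is $2^{-(r-1)}(\pi_1-\pi_0)^{\otimes r}$. Any set of fewer than $r(h+1)$ entries meets some part in at most $h$ elements, so the difference has zero marginal on it. Therefore

$$K(n,p)\ge r(h+1)\ge\sqrt{rN/32}\ge\kappa(n,p)/12,$$

where the last step uses $r\ge\min\{\lambda,N\}/4$. This proves Thm. 3.1. □

**Corollary 3.2.** Use the construction for $p=1$ with $m+1$ inputs and $r=k+1$. Replace the argument $X$ of the table by the OR of $n-m$ new inputs. For each new input $X'$ and each set $S$ of the other $m$ old inputs, $S\cup\{X'\}$ is a minimal switch exactly when $S\cup\{X\}$ was. No minimal switch contains two new inputs. So every new input inherits the causal status of $X$. □

### A.4 Proof of Theorem 4.1

Take two models with the same diagram and the same law of $\mathbf V$, with $\alpha_X=0$ in the first and $\alpha_X\ge p$ in the second. By averaging, both conditions persist given some complete assignment of $\mathbf V$ of positive probability. Relabel values so that this assignment is all zeros.

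Order the variables topologically as $X_1,\dots,X_n,Y$. For a binary string $a$ of length $l\le n$, let $f(a)$ be the value of the next variable under $\mathrm{do}(X_{1:l}=a)$. Let $\mu_0,\mu_1$ be the laws of the bit vector $f$ in the two models, given $\mathbf V=\mathbf 0$.

Each bit is read from one world. Thus $(d+1)$-world data determine the expectation of every polynomial of degree $d$ in $f$. By Lem. A.1, it suffices to find a polynomial of degree $n^{O(1)}\kappa(n,p)$ that *separates* $\mu_0$ and $\mu_1$, meaning that its two expectations differ.

#### A.4.1 Traces and templates

A *trace* of length $l$ is a pair $(a,b)\in\{0,1\}^l\times\{0,1\}^l$. It is *present* if $b_j=f(a_{<j})$ for all $j\le l$. Here $a$ records the values taken, and $b$ records the values that the equations propose. A *full* trace has length $n$, and it *fires* if it is present and $f(a)=1$. There are $s=4^n$ full traces.

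A *template* is a string $\tau\in\{0,1\}^n$. A trace *fits* $\tau$ if each of its positions $j$ obeys the following rule.

- Modified definition: $\tau_j=1$ or $a_j\in\{0,b_j\}$.
- Updated definition: $a_j=0$ if $X_j=X$, and $a_j\in\{\tau_j,b_j\}$ otherwise.

A template is *clear* if no full trace that fits it fires.

**Lemma A.3.** *There is a fixed list of at most $s$ pairs $(\tau,\mathbf z)$ such that $X$ is a cause exactly when some pair holds, meaning that $\tau$ is clear and $Y_{\mathbf z}=1$.*

*Proof.* Any intervention on $\mathbf X$ produces a present full trace, with $a_j=b_j$ at the variables left alone. Conversely, a present full trace is produced by setting $X_j=a_j$ on any set of positions that contains all those with $a_j\ne b_j$.

For the modified definition, it follows that $T=\{X_j:\tau_j=1\}$ is effective exactly when $\tau$ is not clear. In particular, supersets of effective sets are effective. So $X$ lies in a minimal effective set exactly when some $T\not\ni X$ is ineffective while $T\cup\{X\}$ is effective. Let $\mathbf z$ range over the $2^n$ interventions that can establish the latter.

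For the updated definition, let $\tau$ equal $\mathbf w$ on $\mathbf W$ and zero elsewhere. Condition (b) says that $\tau$ is clear. Condition (a) says that $Y_{\mathbf z}=1$ for $\mathbf z=(X=1,\mathbf W=\mathbf w)$. There are $3^{n-1}$ such pairs. □

Each $Y_{\mathbf z}$ is computed by adaptively reading at most $n+1$ bits of $f$, so it has degree at most $n+1$. The same bound holds for the indicators of presence and firing.

#### A.4.2 Small probabilities

We use one published approximation result [18]. *For $0<\varepsilon\le1/2$, some polynomial of degree $O(\sqrt{N\log(1/\varepsilon)})$ is within $\varepsilon$ of the function $\mathbf 1[\xi=\mathbf 0]$ at every $\xi\in\{0,1\}^N$.*

Some pair $(\tau,\mathbf z)$ holds with $\mu_1$-probability at least $p/s$. For $a\in\{0,1\}^n$, let $\xi_a$ indicate that the present trace with values $a$ fits $\tau$ and fires. It depends on $n+1$ bits, and $\tau$ is clear exactly when $\xi=\mathbf 0$.

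Let $q$ be the approximating polynomial for $\varepsilon=p/(4s)$. The expectation of $Y_{\mathbf z}\,q(\xi)^2$ is at least $p/(4s)$ under $\mu_1$. Under $\mu_0$ it is at most $\varepsilon^2<p/(4s)$. So the laws are separated in degree

$$O\Big(n\sqrt{N\,(n+\log(1/p))}\Big).\tag{3}$$

They are also separated in degree less than $2N$, since they are distinct laws on fewer than $2N$ bits. This proves the theorem for $p\le1/2$.

#### A.4.3 Testing a small tree

The next lemma is a polynomial form of the quantum-walk test of Belovs [16] and Montanaro [17]. We need its first guarantee for trees of every size, so we include a proof.

**Lemma A.4.** *Let $f$ determine a rooted subtree $S$ of the complete binary tree of depth $n$, together with marks on some depth-$n$ nodes of $S$. Suppose the membership and mark of each node depend on at most $n+1$ fixed bits. For integers $J,t\ge1$, there is a polynomial $q$ of degree $O(nJ^{3/2}\sqrt t)$ with $0\le q(f)\le1$ such that:*

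1. *$q(f)\le\exp(-J/(n+1))$ if some node is marked;*
2. *$q(f)\ge1/2$ if no node is marked and $|S|\le t$.*

*Proof.* Define a matrix $D$ indexed by the nodes of the complete tree. If $v$ is an unmarked node of $S$, row $v$ has $1$ at $v$ and $-1$ at each child of $v$ in $S$. All other entries are zero. The entries have degree $O(n)$ in $f$. Absolute row sums are at most 3 and absolute column sums are at most 2, so $\|D\|^2\le6$.

Let $d=\lceil\sqrt{12Jt}\,\rceil$. Define a polynomial $g$ of degree $d-1$ by

$$g(6\sin^2\varphi)=\Big(\frac{\sin d\varphi}{d\sin\varphi}\Big)^2.$$

Then $g(0)=1$, and on $[0,6]$ we have $0\le g\le1$ and $xg(x)\le6/d^2$. Let $\delta$ be the unit vector at the root, and put $\eta=\delta^{\top}g(D^{\top}D)\delta\in[0,1]$.

If a node is marked, the indicator of the path from the root to it lies in $\ker D$. This vector has squared norm $n+1$ and inner product 1 with $\delta$. Hence $\eta\ge1/(n+1)$.

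If no node is marked, then $D^{\top}\mathbf 1_S=\delta$. When also $|S|\le t$,

$$\eta=\mathbf 1_S^{\top}DD^{\top}g(DD^{\top})\mathbf 1_S\le6t/d^2\le1/(2J).$$

Take $q=(1-\eta)^J$. □

#### A.4.4 Reweighting

**Proposition A.5.** *Let $B=(2n+2)(4n+5)+1$, and let $R$ be an integer with $1\le R\le N$. Suppose $X$ is a cause with probability zero under $\mu_0$, and with probability at least $1-2^{-(2n+2)BR}$ under $\mu_1$. Then the laws are separated in degree $n^{O(1)}\big(R+\sqrt{N/R}\big)$.*

*Proof.* A *cell* is a pair $(\gamma,\rho)$, where $\gamma$ is a trace of some length $l\in\{0,\dots,n\}$ and $\rho\in\{0,1\}^{n-l}$. The cell is *present* if $\gamma$ is. It *lies in* a template $\tau$ if $\gamma$ fits $\tau$ and $\rho=\tau_{>l}$.

There are fewer than $2s$ cells. For every $f$, exactly $Q=(n+1)N$ of them are present, because each string $a$ has exactly one present trace. For a set $A$ of cells, write $|A|_f$ for the number that are present. Put

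$$\theta=\frac1{32s^2}=2^{-(4n+5)},\qquad t=\Big\lceil\frac{4(n+1)Q}{R}\Big\rceil,\qquad J=(n+1)(2n+5).$$

Let $d_0$ be $n+1$ plus the degree bound of Lem. A.4 for this $J$ and tree size $18(n+1)t$. Then $d_0\le n^{O(1)}\sqrt{N/R}$. Suppose, for a contradiction, that $\mu_0$ and $\mu_1$ agree on all polynomials of degree at most

$$(2n+2)R\cdot B(n+1)+d_0.$$

We build a nonnegative polynomial $W$, starting from $W=1$. We also keep a pool $P_\sigma$ of cells for each *scale* $\sigma\in\{0,\dots,2n+1\}$, initially empty. Each round is either a *tilt* or a *cut*. We stop after $R$ tilts or $(2n+2)R$ rounds, whichever comes first.

Each round will multiply $W$ by a factor of degree at most $B(n+1)$, and will multiply $\mathbb EW$ by at least $\theta$. A tilt factor will be at most $Q^B\le2^{2nB}$, and a cut factor will be an indicator. Thus, throughout the process,

$$\mathbb E_{\mu_0}W=\mathbb E_{\mu_1}W\ge\theta^{(2n+2)R}>2^{-BR},\qquad W\le2^{2nBR}.\tag{4}$$

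*Step 1: choose a template.* Let $\nu_b=W\mu_b/\mathbb EW$. These laws agree on polynomials of degree at most $d_0$. Under $\nu_0$, $X$ is almost surely not a cause. By (4) and the hypothesis, it fails to be a cause under $\nu_1$ with probability at most $2^{-BR}\le1/2$.

By Lem. A.3, there is a pair $(\tau,\mathbf z)$ such that the event $G$ that it holds has $\nu_1(G)\ge1/(2s)$.

Call a full trace *live* if it fires with probability at least $\theta$. This probability is the same under $\nu_0$ and $\nu_1$. Define

$$L=\{(\gamma_{\le l},\tau_{>l}):\ \gamma\text{ is live and fits }\tau,\ 0\le l\le n\}.$$

All cells of $L$ lie in $\tau$. For each $e\in L$, fix one live full trace $\gamma(e)$ that gives rise to it, and let $m(e)=\nu_1(e\text{ is present}\mid G)$.

*Step 2: $L$ has large mass.* We claim that

$$\sum_{e\in L}m(e)>9(n+1)t.\tag{5}$$

Suppose not. The value strings of the present cells of $L$ form a rooted tree $S$ with $|L|_f$ nodes. If $L$ is empty, let $S$ be the root alone. Mark the depth-$n$ nodes $a\in S$ with $f(a)=1$. Membership and marks depend only on the bits along the path to a node. Let $q$ be given by Lem. A.4 with size bound $18(n+1)t$.

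On $G$, no node is marked. By Markov's inequality, $|S|\le18(n+1)t$ with probability at least $1/2$ given $G$. Therefore

$$\mathbb E_{\nu_1}[Y_{\mathbf z}q]\ge\frac1{2s}\cdot\frac12\cdot\frac12=\frac1{8s}.$$

Under $\nu_0$, $Y_{\mathbf z}=1$ implies that some full trace fitting $\tau$ fires. If that trace is live, then $S$ has a mark and $q\le\exp(-(2n+5))\le1/(32s)$. The probability that any non-live trace fires is at most $s\theta=1/(32s)$. Hence

$$\mathbb E_{\nu_0}[Y_{\mathbf z}q]\le\frac1{16s}.$$

Since $Y_{\mathbf z}q$ has degree at most $d_0$, this is a contradiction, and (5) follows.

*Step 3: choose a scale.* Some scale $\sigma$ has at least $2t\,2^\sigma$ cells $e\in L$ with $m(e)\ge2^{-\sigma}$. Otherwise, group the cells by the least such $\sigma$. Each of the $2n+2$ groups then has mass at most $4t$. The ungrouped cells have total mass at most $2s\cdot2^{-(2n+1)}=1$. This contradicts (5).

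Among the cells found at this scale, choose a set $A$ of exactly $t2^\sigma$ cells that lies either wholly outside $P_\sigma$ or wholly inside it.

*Step 4: tilt or cut.* If $A$ lies outside $P_\sigma$, we **tilt**. Add $A$ to $P_\sigma$ and multiply $W$ by $(|A|_f/t)^B$. Since $\mathbb E_{\nu_1}[\,|A|_f\mid G]\ge t$, Jensen's inequality shows that this factor has $\nu_1$-expectation at least $\nu_1(G)\ge\theta$.

If $A$ lies inside $P_\sigma$, we **cut**. Select a cell $e\in A$ by the rule in Step 5, and multiply $W$ by the indicator that $\gamma(e)$ fires. This factor has expectation at least $\theta$, because $\gamma(e)$ is live. Both kinds of round have the properties used in (4).

*Step 5: there are few cuts.* Fix a scale $\sigma$, and let $A_1,A_2,\dots$ be the sets used in its cuts. All have size $t_\sigma=t2^\sigma$. A template *survives* if none of the cells selected in these cuts lies in it. Write $A_i\cap\tau'$ for the cells of $A_i$ that lie in $\tau'$, and define

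$$\Phi_\sigma=\sum_{\tau'\text{ surviving}}\exp\Big(\sum_i\frac{|A_i\cap\tau'|}{t_\sigma}\Big).$$

Initially $\Phi_\sigma=2^n$. Consider a cut with set $A$, and suppose its cell were selected uniformly. The expected term of $\tau'$ would be multiplied by $(1-x)\exp(x)\le1$, where $x=|A\cap\tau'|/t_\sigma$. So we can, and do, select a cell for which $\Phi_\sigma$ does not increase.

The template $\tau$ chosen in Step 1 always survives all earlier cuts. To see this, suppose an earlier selected cell $e=(\gamma,\rho)$ lies in $\tau$. The prefix $\gamma$ of the trace $\gamma(e)$ used in that cut fits $\tau$. Its remaining positions fit as well, because $\tau$ has the same suffix $\rho$ as the template of that round. But $\gamma(e)$ fires wherever $W>0$. So $\tau$ is never clear under $\nu_1$, contradicting $\nu_1(G)>0$.

Just before the $i$-th cut, the set $A_i$ therefore lies in a surviving template. That template's term is at most $\Phi_\sigma\le2^n$, which gives

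$$\sum_{i'<i}|A_i\cap A_{i'}|\le n\,t_\sigma.$$

Suppose there have been $r_\sigma$ tilts and $c_\sigma$ cuts at this scale. Then $|P_\sigma|=r_\sigma t_\sigma$. For $e\in P_\sigma$, let $d_e$ count the sets $A_i$ that contain $e$. By Cauchy–Schwarz,

$$(c_\sigma t_\sigma)^2=\Big(\sum_ed_e\Big)^2\le|P_\sigma|\sum_ed_e^2\le r_\sigma t_\sigma\cdot(2n+1)\,c_\sigma t_\sigma.$$

Thus $c_\sigma\le(2n+1)r_\sigma$. Summing over scales shows that any run of $(2n+2)R$ rounds contains $R$ tilts. So the process ends with exactly $R$ tilts.

*Step 6: there cannot be $R$ tilts.* Let $A^1,\dots,A^R$ be the tilted sets. A cell belongs to at most one of them at each scale. Hence, for every $f$,

$$\sum_{i=1}^R|A^i|_f\le(2n+2)Q\le Rt/2.$$

The arithmetic–geometric mean inequality now gives

$$W(f)\le\prod_{i=1}^R\big(|A^i|_f/t\big)^B\le2^{-BR}$$

for every $f$. This contradicts (4). □

#### A.4.5 Completing the proof

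Let $p\ge1/2$ and $\lambda=\log\frac1{1-p}$, with $\lambda=\infty$ when $p=1$.

If $\lambda<(2n+2)B=O(n^3)$, then (3) gives a separating degree of $n^{O(1)}\sqrt N\le n^{O(1)}\kappa(n,p)$.

Otherwise, apply Prop. A.5 with

$$R=\min\Big\{\Big\lfloor\frac{\lambda}{(2n+2)B}\Big\rfloor,\ \lceil N^{1/3}\rceil\Big\}.$$

The separating degree is at most $n^{O(1)}\big(N^{1/3}+\sqrt{N/\lambda}\big)\le n^{O(1)}\kappa(n,p)$. Together with Sec. A.4.2, this proves Thm. 4.1. □
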